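# Tight Bounds for the Greedy Triangulation Coreset Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chin approximate $\ell_\infty$ triangulation by growing a coreset, each time adding the view with the largest reprojection error. They guarantee a factor $1+\epsilon$ once a counter reaches $\lceil 2/\epsilon\rceil$, but insertions of one kind, which they call Condition 2, are not counted. They asked whether the bound can be tightened because the problem is three-dimensional, and whether Condition 2 can be removed. We determine the exact worst-case approximation ratio of their algorithm at every counter value $T\ge2$. The least valid stopping value is $2/\epsilon-\ln(1/\epsilon)+O(1)$, so even the constant 2 is optimal, and this remains true on runs in which Condition 2 never occurs. We also show that Condition 2 can occur $\Omega(N)$ times on $N$ views before the error comes within any prescribed factor of the optimum. Both constructions use identical calibrated cameras that differ only by translation, with baselines spanning an exponentially large range. Finally, we consider calibrated cameras with a bounded field of view whose longest and shortest baselines have ratio $\Phi$. The worst-case number of iterates that are visible in all cameras and miss the optimal error by a fixed small additive amount is $\Theta(\log\Phi/\log\log\Phi)$.

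## 1 Introduction

In large reconstruction problems a single scene point may appear in hundreds of images. Triangulation recovers the point from these observations when the cameras are known. The $\ell_\infty$ formulation [1], [2] minimises the largest reprojection error. It is quasiconvex, and its optimal value is determined by at most four views [3]. This has motivated methods that solve the problem on a small, adaptively chosen subset of the views [4], [5].

Zhang and Chin [6] gave an approximation guarantee for such a method. Their algorithm starts from four random views, solves the problem on them, adds the view with the largest error, and repeats. Their analysis adapts that of Bădoiu and Clarkson [7] for the minimum enclosing ball (MEB).

The adaptation meets one obstacle: a move of the 3D estimate has a different length in each image. If the move is at least as long in a certain old view as in the new view (Condition 1), the MEB argument applies and a counter is advanced. Otherwise (Condition 2) the view is inserted without advancing the counter. The result is a $(1+\epsilon)$-approximation from at most $\lceil 2/\epsilon\rceil+3+V$ views, where $V$ counts the occurrences of Condition 2.

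Two questions close [6]. One is whether Condition 2 can be removed from the bound, or at least characterised. The other is whether $2/\epsilon$ can be improved in three dimensions. An improvement looks plausible, since the classical MEB lower bound needs dimension about $1/\epsilon$, and the coresets in the synthetic experiments of [6] have about a dozen views at most.

### 1.1 Contributions

We answer both questions. Define
$$
\lambda_1=0,\qquad \lambda_t=\frac{1+\lambda_{t-1}^2}{2}. \tag{1}
$$

- **The exact ratio (Theorem 1).** If the algorithm stops at counter value $T\ge2$, the supremum of its approximation ratio is exactly $1/\lambda_T$. The stopping value $2/\epsilon$ can therefore be reduced by $\ln(1/\epsilon)+O(1)$ and no more. The extremal runs contain no occurrence of Condition 2.
- **Condition 2 cannot be removed (Theorem 2).** The algorithm can insert $\Omega(N)$ views before reaching any prescribed approximation factor. Hence no function of $\epsilon$ alone bounds the size of its coreset.
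- **Baselines control long runs (Theorem 3).** For calibrated cameras with a bounded field of view, the worst-case number of visible iterates with a fixed small additive excess error is $\Theta(\log\Phi/\log\log\Phi)$. Here $\Phi$ is the ratio of the longest to the shortest baseline.

The lower bounds use identical, purely translating cameras. They hold with probability at least $3/4$ over the random start, however ties are broken. Their baselines span an exponentially large range, so they do not conflict with the experiments of [6].

The recurrence (1) comes from [7], and the upper half of Theorem 1 is the argument of [6] without its final simplification. Our contribution there is the matching construction. For MEB, the optimal worst-case coreset size is $\lceil1/\epsilon\rceil$, with a lower bound from a high-dimensional simplex [8]; see [9] for the link to Frank–Wolfe methods. That argument shows that no small subset is good. It cannot work for triangulation, where some four views already give the optimal value. Our bounds concern the subsets that the greedy rule finds, and they use depth in place of extra dimensions.

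## 2 Background

View $i\in\mathcal X$ consists of a camera matrix $\mathbf P_i\in\mathbb R^{3\times4}$ and an observation $\mathbf u_i\in\mathbb R^2$, and $N=|\mathcal X|$. For $\mathbf x\in\mathbb R^3$ with homogeneous form $\tilde{\mathbf x}$, write
$$
w_i(\mathbf x)=\mathbf P_i^3\tilde{\mathbf x},\qquad
\mathbf f_i(\mathbf x)=\frac{\mathbf P_i^{1:2}\tilde{\mathbf x}}{w_i(\mathbf x)},\qquad
\mathbf e_i=\mathbf f_i-\mathbf u_i,\qquad r_i=\|\mathbf e_i\|
$$
for the depth, the projection, the error vector and the Euclidean reprojection error. The problem is
$$
\delta^*=\min_{\mathbf x}F(\mathbf x),\qquad F=\max_{i\in\mathcal X}r_i,\qquad\text{subject to } w_i(\mathbf x)>0\ \ \forall i\in\mathcal X. \tag{2}
$$
We call an instance *translational* if every camera has the form $\mathbf P_i=[\,\mathbf I\mid-\mathbf c_i\,]$. Three elementary properties will be used.

**Property 1 (Monotonicity).** Adding views cannot decrease the optimal value of (2).

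**Property 2 (Segments).** If $w_i(\mathbf x),w_i(\mathbf y)>0$ and $0<s<1$, then
$$
\mathbf e_i\big((1-s)\mathbf x+s\mathbf y\big)=(1-s')\,\mathbf e_i(\mathbf x)+s'\,\mathbf e_i(\mathbf y),
\qquad \frac{1-s'}{s'}=\frac{1-s}{s}\cdot\frac{w_i(\mathbf x)}{w_i(\mathbf y)} .
$$
In particular, $\mathbf e_i$ maps the segment $[\mathbf x,\mathbf y]$ onto the segment $[\mathbf e_i(\mathbf x),\mathbf e_i(\mathbf y)]$.

**Property 3 (Scaling).** In a translational instance, multiply the observations, and the first two coordinates of all points and centres, by $\sigma>0$. Then all projections and error vectors are multiplied by $\sigma$, and depths are unchanged.

By Property 3, each of our examples can be fitted into an arbitrarily narrow field of view without changing any approximation ratio.

## 3 Worst Case of the Coreset Algorithm

We recall the algorithm in Sec. 3.1 and state its exact ratio in Sec. 3.2. Sec. 3.3 gives the main construction, which is applied in Secs. 3.4 and 3.5.

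### 3.1 Main Operation

Algorithm 1 is the method of [6], including the modification for Condition 2. The index $m$ advances at every insertion, while $t$ is the counter. Zhang and Chin take $T=\lceil2/\epsilon\rceil$.

> **Algorithm 1** (Zhang and Chin). Input: the views and a stopping value $T\ge2$.
>
> 1. Let $\mathcal C_1$ be four views chosen uniformly at random. Let $\mathbf x_1$ and $\delta_1$ be a minimiser and the value of (2) on $\mathcal C_1$. Set $t=1$.
> 2. For rounds $m=2,3,\dots$, as long as $t<T$:
>    - Choose $q$ maximising $r_q(\mathbf x_{m-1})$. If $r_q(\mathbf x_{m-1})\le\delta_{m-1}$, go to Step 3.
>    - Solve (2) on $\mathcal C_m=\mathcal C_{m-1}\cup\{q\}$ to obtain $\mathbf x_m$ and $\delta_m$.
>    - Put $k_i=\|\mathbf f_i(\mathbf x_m)-\mathbf f_i(\mathbf x_{m-1})\|$, and choose $j\in\mathcal C_{m-1}$ satisfying (3) below.
>    - If $k_j\ge k_q$ (**Condition 1**), increase $t$ by one. If $k_j<k_q$ (**Condition 2**), leave $t$ unchanged.
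> 3. Return the iterate with the smallest value of $F$, together with its coreset.

The requirement on $j$ is
$$
r_j(\mathbf x_{m-1})=\delta_{m-1},\qquad r_j(\mathbf x_m)^2\ge\delta_{m-1}^2+k_j^2. \tag{3}
$$
Such a view exists [6, Lemma 5]. Otherwise, by Property 2, a short step from $\mathbf x_{m-1}$ towards $\mathbf x_m$ would reduce every error in $\mathcal C_{m-1}$ that equals $\delta_{m-1}$.

As in [6], we consider runs in which the minima are attained and the iterates lie in front of all cameras. Both facts are verified for our examples.

### 3.2 Exact Approximation Ratio

**Theorem 1.** *Let $T\ge2$.*

*(a) The output $\mathbf x$ of Algorithm 1 satisfies $F(\mathbf x)\le\delta^*/\lambda_T$.*

*(b) For every $\nu>0$ there is a translational instance with $\delta^*>0$ on which the following holds with probability at least $3/4$, whichever minimisers are returned. The algorithm performs exactly $T-1$ rounds. In each round $m$, $k_j>k_q$ for every $j\in\mathcal C_{m-1}$. Every iterate satisfies*
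$$
F(\mathbf x_m)\ge(1/\lambda_T-\nu)\,\delta^* .
$$

For $T=2,3,4$ the worst-case ratios are thus $2$, $8/5$ and $128/89$. The bounds $1+2/T$ of [6] are $2$, $5/3$ and $3/2$.

**Corollary 1.** *As $\epsilon\to0$, the least $T$ for which Algorithm 1 guarantees a $(1+\epsilon)$-approximation is $2/\epsilon-\ln(1/\epsilon)+O(1)$.*

*Proof.* Put $y_t=2/(1-\lambda_t)$. Then $y_1=2$, and (1) becomes $y_{t+1}=y_t+1+1/(y_t-1)$. This gives $y_t\ge t+1$, and hence $y_t\le t+2+\ln t$. Therefore $\sum_t|1/(y_t-1)-1/t|$ converges, and $y_t=t+\ln t+O(1)$. By Theorem 1, $T$ suffices if and only if $1/\lambda_T\le1+\epsilon$, that is, $y_T\ge2+2/\epsilon$. ∎

*Proof of Theorem 1(a), following [6], [7].* If the algorithm stops before the counter reaches $T$, its last iterate is optimal. Otherwise let $G=F(\mathbf x)$, and assume $G>0$. In each round the triangle inequality gives $k_q\ge G-\delta_m\ge0$. Under Condition 1, (3) then yields $\delta_m^2\ge\delta_{m-1}^2+(G-\delta_m)^2$, that is,
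$$
\frac{\delta_m}{G}\ge\frac{1+(\delta_{m-1}/G)^2}{2}.
$$
In the other rounds $\delta_m\ge\delta_{m-1}$. By induction, $\delta_m\ge\lambda_tG$ whenever the counter equals $t$. Hence $\delta^*\ge\lambda_TG$. ∎

Equality in this argument is demanding. In every round the new error vector must move straight towards the origin, while an old one moves by the same distance at a right angle to itself. Moreover, the largest error must stay constant. We now arrange all three conditions up to an arbitrarily small error.

### 3.3 Instances with a Prescribed Run

Fix $n\ge2$ and $\eta>0$. A *script* consists of points $\mathbf p_1=\mathbf 0,\mathbf p_2,\dots,\mathbf p_{n+1}\in\mathbb R^2$, with norms $d_m=\|\mathbf p_m\|$, and numbers $E_1,\dots,E_{n-1}$. We require
$$
0=d_1<d_2<\dots<d_{n+1}<E_{n-1}<\dots<E_1\le1, \tag{4}
$$
where each strict inequality holds with a gap of at least $\eta$, and
$$
\langle\mathbf p_l,\mathbf p_m-\mathbf p_l\rangle\ge0\qquad\text{for all } l\le m. \tag{5}
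$$
We shall build an instance on which $\delta_m\approx d_m$ and $F(\mathbf x_m)\approx E_m$.

Put $\omega=\eta/20$ and $L=50/(\eta\omega^2)$. For $1\le i\le n$ let
$$
\ell_i=\|2\mathbf p_{i+1}-\mathbf p_i\|\in[2\eta,3],\qquad \mathbf v_i=(2\mathbf p_{i+1}-\mathbf p_i)/\ell_i,\qquad D_i=L^i .
$$
Let $D_0=0$, and set
$$
\boldsymbol\beta_0=\mathbf 0,\qquad\boldsymbol\beta_1=2\mathbf p_2,\qquad\boldsymbol\beta_i=E_{i-1}\mathbf v_i\quad(2\le i\le n).
$$
The views $i=0,\dots,n$ are
$$
\mathbf u_i=2\mathbf p_{i+1},\qquad \mathbf P_i=[\,\mathbf I\mid-\mathbf c_i\,],\qquad\mathbf c_i=-D_i\,(\mathbf u_i+\boldsymbol\beta_i,\,1).
$$

A point in front of camera 0 has the form $\mathbf x=z(\mathbf a,1)$ with $z>0$ and $\mathbf a\in\mathbb R^2$. It is then in front of every camera, and
$$
\mathbf e_i(\mathbf x)=\frac{z}{z+D_i}\,(\mathbf a-\mathbf u_i)+\frac{D_i}{z+D_i}\,\boldsymbol\beta_i . \tag{6}
$$

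Formula (6) explains the construction. The views with $D_i\ll z$ pose a planar MEB problem for the points $\mathbf u_i$, with centre $\mathbf a$. The views with $D_i\gg z$ show the fixed errors $\boldsymbol\beta_i$, which decide the order of insertion. Each insertion pushes the estimate out to the next depth scale.

To make this precise, define for $1\le m\le n$ the compact window
$$
\mathcal W_m=\{\,z(\mathbf a,1):\ \|\mathbf a\|\le1,\ \ \eta D_m/10\le z\le5D_m/\eta\,\}.
$$
If $\|\mathbf a\|\le1$, then $\|\mathbf a-\mathbf u_i-\boldsymbol\beta_i\|\le5$. For $i\ge1$, (6) therefore gives
$$
\|\mathbf e_i-(\mathbf a-\mathbf u_i)\|\le5D_i/z,\qquad\|\mathbf e_i-\boldsymbol\beta_i\|\le5z/D_i . \tag{7}
$$
Also $\mathbf e_0=\mathbf a$. By the choice of $L$, on $\mathcal W_m$ we have
$$
\|\mathbf e_i-(\mathbf a-\mathbf u_i)\|\le\omega^2\quad(i<m),\qquad\|\mathbf e_i-\boldsymbol\beta_i\|\le\omega^2\quad(i>m). \tag{8}
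$$

**Lemma 1.** *For $1\le m\le n$, problem (2) on views $0,\dots,m$ attains its minimum $\delta_m$. Every minimiser $\mathbf x_m=z_m(\mathbf a_m,1)$ lies in $\mathcal W_m$, and*
$$
|\delta_m-d_m|\le\omega^2,\qquad\|\mathbf a_m-\mathbf p_m\|\le2\omega .
$$
*If $m<n$, then view $m+1$ has strictly the largest error at $\mathbf x_m$, and $|F(\mathbf x_m)-E_m|\le\omega^2$.*

*Proof.* For $m=1$, (6) shows that both errors vanish exactly when $\mathbf a=\mathbf 0$ and $z=D_1$.

Let $m\ge2$, and consider a point at which views $0,\dots,m$ all have error at most $d_m+\eta/2$. View 0 gives $\|\mathbf a\|\le d_m+\eta/2\le1$. By (4),
$$
\|\boldsymbol\beta_m\|\ge d_m+\eta,\qquad\|\mathbf a-\mathbf u_m\|\ge2d_{m+1}-\|\mathbf a\|\ge d_m+3\eta/2 .
$$
Applying (7) to view $m$ gives $5z/D_m\ge\eta/2$ and $5D_m/z\ge\eta$. So the point lies in $\mathcal W_m$.

Now take $\mathbf a=\mathbf p_m$ and $z=D_mE_{m-1}/\ell_m$. This point lies in $\mathcal W_m$. Since $\mathbf p_m-\mathbf u_m=-\ell_m\mathbf v_m$, it has $\mathbf e_m=\mathbf 0$. For $i<m$, (5) gives
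$$
\|\mathbf p_m-\mathbf u_i\|^2=d_m^2-4\langle\mathbf p_{i+1},\mathbf p_m-\mathbf p_{i+1}\rangle\le d_m^2,
$$
so $r_i\le d_m+\omega^2$ by (8). By compactness the minimum is attained, all minimisers lie in $\mathcal W_m$, and $\delta_m\le d_m+\omega^2$.

At a minimiser, views $0$ and $m-1$ give $\|\mathbf a_m\|\le\delta_m$ and $\|\mathbf a_m-2\mathbf p_m\|\le\delta_m+\omega^2$. Adding these shows that $\delta_m\ge d_m-\omega^2$. The parallelogram law gives
$$
\|\mathbf a_m-\mathbf p_m\|^2=\tfrac12\|\mathbf a_m\|^2+\tfrac12\|\mathbf a_m-2\mathbf p_m\|^2-d_m^2\le(d_m+2\omega^2)^2-d_m^2\le4\omega^2 .
$$

Finally, let $1\le m<n$. For $i\le m$ we have $r_i(\mathbf x_m)\le d_m+\omega^2$. For $i>m$ we have $|r_i(\mathbf x_m)-E_{i-1}|\le\omega^2$ by (8). The last claim follows from (4), since $2\omega^2<\eta$. ∎

Lemma 1 locates the depth $z_m$ only roughly. The next lemma shows that the estimate moves outwards just far enough to satisfy the new view.

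**Lemma 2.** *For $1\le m\le n$, $\ \|\mathbf e_m(\mathbf x_m)-d_m\mathbf v_m\|\le5\omega$.*

*Proof.* For $m=1$ both vectors vanish. Let $m\ge2$. Lemma 1 gives $\delta_{m-1}<\delta_m$. By Property 2, views $0,\dots,m-1$ have error strictly below $\delta_m$ on the half-open segment $[\mathbf x_{m-1},\mathbf x_m)$. As $\delta_m$ is the minimum, $r_m\ge\delta_m$ on that segment. By continuity and Property 2, every point of $[\mathbf e_m(\mathbf x_{m-1}),\mathbf e_m(\mathbf x_m)]$ has norm at least $\delta_m$.

By (8), the first endpoint is within $\omega^2$ of $E_{m-1}\mathbf v_m$. Replacing $\mathbf a_m$ by $\mathbf p_m$ in (6) shows that the second is within $2\omega$ of $s\mathbf v_m$ for some real $s$. Hence every point of $[E_{m-1}\mathbf v_m,s\mathbf v_m]$ has norm at least $\delta_m-2\omega>0$. This segment cannot cross the origin, so $s\ge\delta_m-2\omega$.

Also $s\le r_m(\mathbf x_m)+2\omega\le\delta_m+2\omega$. Thus $|s-d_m|\le3\omega$, and the claim follows. ∎

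**Lemma 3.** *For $2\le m\le n$, the image shifts $k_i$ between $\mathbf x_{m-1}$ and $\mathbf x_m$ satisfy*
$$
k_m\le E_{m-1}-d_m+6\omega,\qquad k_j\ge\|\mathbf p_m-\mathbf p_{m-1}\|-8\omega\quad(0\le j<m).
$$

*Proof.* The first bound follows from (8) and Lemma 2.

For $j\le m-2$, (8) and Lemma 1 place $\mathbf e_j(\mathbf x_{m-1})$ within $3\omega$ of $\mathbf p_{m-1}-\mathbf u_j$, and $\mathbf e_j(\mathbf x_m)$ within $3\omega$ of $\mathbf p_m-\mathbf u_j$. This gives the second bound for these $j$.

For $j=m-1$, the error vector moves from within $5\omega$ of $d_{m-1}\mathbf v_{m-1}$ to within $3\omega$ of $-\mathbf p_m$. Since $\langle\mathbf p_m,\mathbf v_{m-1}\rangle>0$, these two points are at least $d_m$ apart. By (5), $d_m\ge\|\mathbf p_m-\mathbf p_{m-1}\|$. ∎

To handle the random start, the *instance of the script* contains $16n$ copies each of views 0 and 1, and one copy each of views $2,\dots,n$. Thus $N=33n-1$ and $\delta^*=\delta_n>0$. Call the start *good* if $\mathcal C_1$ consists of copies of views 0 and 1, with both present.

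**Lemma 4.** *The start is good with probability at least $3/4$. After a good start, each round $m$ that is performed inserts view $m$, and the iterates satisfy Lemmas 1–3.*

*Proof.* One of the views $2,\dots,n$ is drawn with probability at most $4(n-1)/N\le1/8$. All four draws are copies of the same view with probability at most $2\cdot2^{-4}=1/8$. Repeated views do not change a subproblem, so the second claim follows from Lemma 1 by induction. ∎

Any collinear points $\mathbf p_m=(d_m,0)$ with increasing $d_m$ satisfy (5). Hence any two sequences as in (4) occur, to arbitrary precision, as the values $\delta_m$ $(m\le n)$ and $F(\mathbf x_m)$ $(m<n)$ of a run. This is similar in spirit to the result of Greenbaum, Pták and Strakoš [10] that GMRES can follow any nonincreasing convergence curve.

### 3.4 Attaining the Ratio

We need a script with $d_m=\lambda_m$ in which each step is perpendicular to the current position. A spiral that always turns the same way would violate (5), so we alternate the direction of the turns.

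*Proof of Theorem 1(b).* The sequence $\lambda_m$ increases and stays below 1. By (1),
$$
\lambda_m^2-\lambda_{m-1}^2=(1-\lambda_m)^2. \tag{9}
$$
For $m\ge3$ let $\gamma_m=\arccos(\lambda_{m-1}/\lambda_m)\in(0,\pi/2)$. By (9), $\sin\gamma_m=1/\lambda_m-1$, so the angles $\gamma_m$ decrease. Put $\mathbf p_1=\mathbf 0$ and
$$
\phi_m=\sum_{l=3}^m(-1)^l\gamma_l,\qquad\mathbf p_m=\lambda_m(\cos\phi_m,\sin\phi_m)\qquad(2\le m\le T).
$$

For $2\le l<m\le T$, the alternating series estimate gives $|\phi_m-\phi_l|\le\gamma_{l+1}$. Therefore
$$
\langle\mathbf p_l,\mathbf p_m\rangle\ge\lambda_l\lambda_m\frac{\lambda_l}{\lambda_{l+1}}\ge\lambda_l^2,
$$
with equality when $m=l+1$. The case $l=1$ is trivial. So (5) holds, and (9) gives $\|\mathbf p_m-\mathbf p_{m-1}\|=1-\lambda_m$ for $2\le m\le T$.

Take $n=T+1$. Let $\mathbf p_{T+1}$ and $\mathbf p_{T+2}$ be the positive multiples of $\mathbf p_T$ with norms $\lambda_T+\eta$ and $\lambda_T+2\eta$. This preserves (5). Put $E_m=1-m\eta$. Then (4) holds for all sufficiently small $\eta$.

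Assume a good start. In round $m$, where $2\le m\le T$, Lemma 3 and $\eta=20\omega$ give
$$
k_q\le1-\lambda_m-14\omega<1-\lambda_m-8\omega\le k_j\qquad\text{for all } j\in\mathcal C_{m-1}.
$$
So the counter advances in every round, and the algorithm stops after computing $\mathbf x_T$. By Lemma 1, for every $m\le T$,
$$
\frac{F(\mathbf x_m)}{\delta^*}\ge\frac{1-T\eta-\omega^2}{\lambda_T+\eta+\omega^2}.
$$
The right-hand side tends to $1/\lambda_T$ as $\eta\to0$. ∎

### 3.5 Size of the Output Coreset

We next show that the counter may never advance at all.

**Theorem 2.** *For every $A\ge2$ and $n\ge2$ there is a translational instance with $N=33n-1$ views and $\delta^*>0$ on which the following holds with probability at least $3/4$, for every $T\ge2$ and whichever minimisers are returned.*

*(a) Algorithm 1 performs $n-1$ rounds, all satisfying Condition 2 for every choice of $j$, and returns a coreset of size $n+3$.*

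*(b) Every iterate except the last has $F(\mathbf x_m)\ge A\delta^*$.*

*(c) The last iterate is optimal, and its depths in any two cameras differ by a factor of at most $1+1/A$.*

Part (b) shows that stopping earlier does not help. Part (c) shows that it does not help to assume that all cameras are about equally far from the scene point.

*Proof.* Put $h=1/(8A)\le1/16$ and $\eta=h/n$. Use the script
$$
\mathbf p_m=\big((m-1)\eta,\,0\big),\qquad E_m=1-m\eta,
$$
and assume a good start. By Lemma 1, $\delta^*\le h$, and $F(\mathbf x_m)\ge1-h$ for $m<n$.

In every round, each old view has error at most $h$ before and after the move, so $k_j\le2h$. The new view has $k_q\ge1-2h>2h$. Thus Condition 2 always occurs, and the algorithm continues until it reaches the optimum $\mathbf x_n$. Since $(1-h)/h\ge A$, this proves (a) and (b).

The depths of $\mathbf x_n$ range from $z_n$ to $z_n+D_n$. Put $\theta=z_n/(z_n+D_n)$. By (6),
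$$
(1-\theta)E_{n-1}\le r_n(\mathbf x_n)+\|\mathbf a_n\|+\|\mathbf u_n\|\le4h .
$$
As $E_{n-1}\ge1-h$, we obtain $1/\theta\le(1-h)/(1-5h)\le1+8h$, which is (c). ∎

With only two copies each of views 0 and 1, we have $N=n+3$. A good start still has positive probability, and the returned coreset is then the entire input.

Zhang and Chin also run the greedy rule with $\ell_1$ and $\ell_\infty$ reprojection errors. For the collinear script above, $\|\mathbf p_m-\mathbf u_i\|\le d_m$ holds in these norms for $i<m$. Apart from the estimate of $\|\mathbf a_m-\mathbf p_m\|$, which Theorem 2 does not use, the rest of the proof of Lemma 1 needs only the norm axioms. So in these norms too, $n-1$ insertions precede the first iterate with ratio below $A$.

## 4 Dependence on the Baselines

Zhang and Chin observed experimentally that the frequency of Condition 2 depends mainly on how the cameras are arranged. We now prove a worst-case counterpart.

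Consider calibrated cameras $\mathbf P_i=\mathbf R_i[\,\mathbf I\mid-\mathbf c_i\,]$, with arbitrary rotations $\mathbf R_i$ and with $\|\mathbf u_i\|\le1$. Call $\mathbf x$ *visible* if $w_i(\mathbf x)>0$ and $\|\mathbf f_i(\mathbf x)\|\le1$ for all $i$. This corresponds to a $90^\circ$ field of view. A *baseline* is a distance between two distinct centres, and the *spread* is the ratio of the longest baseline to the shortest. Call an iterate *$\tau$-bad* if it is visible and $F(\mathbf x_m)\ge\delta^*+\tau$.

**Theorem 3.** *Let $0<\tau\le1/5$ and $\Phi\ge16$. On any such instance with spread at most $\Phi$, every run of Algorithm 1 has*
$$
O\!\left(\tau^{-6}\,\frac{\log\Phi}{\log\log\Phi}\right)
$$
*$\tau$-bad iterates. For all sufficiently large $\Phi$, some such instance produces $\Omega(\log\Phi/\log\log\Phi)$ of them with probability at least $3/4$, each followed by an occurrence of Condition 2. The implied constants are absolute.*

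Equivalently, for fixed $\tau$, the spread needed to produce $n$ bad iterates is $n^{\Theta(n)}$.

For the upper bound, we group the bad iterates so that those in a group lie near one ray. We then show that most steps along such a ray change the distance by a large factor.

Let $i(m)$ be the view inserted after $\mathbf x_m$, or any view of largest error if $\mathbf x_m$ is the last iterate. If $\mathbf x_m$ is $\tau$-bad, Property 1 gives
$$
r_{i(m)}(\mathbf x_m)=F(\mathbf x_m)\le2,\qquad r_{i(m)}(\mathbf x_l)\le F(\mathbf x_m)-\tau\quad(l>m). \tag{10}
$$

**Lemma 5.** *Let $\mathcal I$ be a set of cameras whose optical axes are within $15^\circ$ of a unit vector $\mathbf o$. Place the origin at a centre that maximises $\langle\mathbf o,\mathbf c_i\rangle$ over $\mathcal I$. If $i\in\mathcal I$, $\mathbf x$ is visible, and $\|\mathbf y-\mathbf x\|\le\kappa\|\mathbf x\|$ with $\kappa\le1/16$, then*
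$$
w_i(\mathbf y)\ge(\|\mathbf x\|+\|\mathbf c_i\|)/16,\qquad\|\mathbf e_i(\mathbf y)-\mathbf e_i(\mathbf x)\|\le32\kappa .
$$

*Proof.* The camera at the origin sees $\mathbf x$, so the angle between $\mathbf x$ and $\mathbf o$ is at most $60^\circ$. Since $\langle\mathbf o,\mathbf c_i\rangle\le0$, we have $\|\mathbf x\|\le2\langle\mathbf o,\mathbf x\rangle\le2\|\mathbf x-\mathbf c_i\|$. Hence
$$
\|\mathbf x\|+\|\mathbf c_i\|\le5\|\mathbf x-\mathbf c_i\|\le5\sqrt2\,w_i(\mathbf x)\le8\,w_i(\mathbf x).
$$
The first claim follows because $w_i$ is 1-Lipschitz. The second follows from
$$
\mathbf f_i(\mathbf y)-\mathbf f_i(\mathbf x)=\frac{\mathbf R_i^{1:2}(\mathbf y-\mathbf x)-\mathbf f_i(\mathbf x)\,\mathbf R_i^3(\mathbf y-\mathbf x)}{w_i(\mathbf y)},
$$
whose numerator has norm at most $2\kappa\|\mathbf x\|$. ∎

Partition the cameras into $O(1)$ sets $\mathcal I$ as in Lemma 5. For each set, consider the bad iterates with $i(m)\in\mathcal I$, and use the origin given by the lemma. Write $\mathbf x_m=\rho_m\hat{\mathbf x}_m$, with radius $\rho_m>0$ and $\|\hat{\mathbf x}_m\|=1$. Partition the unit sphere into $O(\tau^{-2})$ cells of diameter at most $\tau/128$, and sort the iterates by the cell containing $\hat{\mathbf x}_m$. This produces $O(\tau^{-2})$ *groups* in total.

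For a member $m$ of a group, put $i=i(m)$ and
$$
b=\|\mathbf c_i\|,\qquad w(\rho)=w_i(\rho\hat{\mathbf x}_m),\qquad\mathbf g(\rho)=\mathbf e_i(\rho\hat{\mathbf x}_m).
$$
For every $l$ in the group, Lemma 5 and the trivial upper bound on depth give
$$
\frac{\rho_l+b}{16}\le w(\rho_l)\le\rho_l+b,\qquad\|\mathbf g(\rho_l)-\mathbf e_i(\mathbf x_l)\|\le32\|\hat{\mathbf x}_l-\hat{\mathbf x}_m\|\le\frac\tau4 . \tag{11}
$$
Combining this with (10),
$$
\|\mathbf g(\rho_m)\|=F(\mathbf x_m),\qquad\|\mathbf g(\rho_l)\|\le F(\mathbf x_m)-3\tau/4\quad(l>m). \tag{12}
$$

**Lemma 6.** *Let $\mu=\tau/700$, and let $b_0$ be the shortest baseline. In each group:*

*(a) The radii $\rho_-\le\rho_+$ of any two members satisfy $\rho_+-\rho_-\ge\mu\rho_+$.*

*(b) All but at most two members have radius in $[\mu b_0,\ \Phi b_0/\mu]$.*

*(c) The members split into two lists, one with radii increasing in time and one with radii decreasing in time.*

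*Proof.* Take members $m<l$, and use the notation for $m$. The projection of $\rho\hat{\mathbf x}_m$ has the form $(\rho\mathbf s+\mathbf s_0)/(\rho\alpha+\alpha_0)$, where $\|\mathbf s\|,|\alpha|\le1$ and $\|\mathbf s_0\|,|\alpha_0|\le b$. Hence
$$
\frac{3\tau}4\le\|\mathbf g(\rho_m)-\mathbf g(\rho_l)\|\le\frac{2b\,|\rho_m-\rho_l|}{w(\rho_m)\,w(\rho_l)} .
$$
So $b>0$, which means that $b$ is a baseline. Writing $\rho_-\le\rho_+$ for the two radii, (11) gives
$$
\mu\le\frac{b(\rho_+-\rho_-)}{(\rho_++b)(\rho_-+b)}\le\min\left\{\frac{\rho_+-\rho_-}{\rho_+},\ \frac{\rho_+}{b},\ \frac{b}{\rho_-}\right\}.
$$
This proves (a). It also shows that two radii cannot both be below $\mu b_0$, or both be above $\Phi b_0/\mu$, which proves (b).

Suppose that two members later than $m$ had radii on opposite sides of $\rho_m$. By Property 2, $\mathbf g(\rho_m)$ would be a convex combination of two vectors that, by (12), are both shorter than it. This is impossible. Put $m$ in the increasing list if all later radii are larger, and in the decreasing list otherwise. This proves (c). ∎

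Lemma 6 already bounds the number of bad iterates by $O(\log\Phi)$ for fixed $\tau$. To gain the factor $\log\log\Phi$, we use the fact that the inserted view has the largest error.

Fix $Q\ge2$ and put $\zeta=\mu\tau/(704Q)$. Call a member $m$ of a list a *repeat* if some earlier member $m'$ of that list satisfies
$$
\|\hat{\mathbf x}_{m'}-\hat{\mathbf x}_m\|\le\zeta,\qquad|F(\mathbf x_{m'})-F(\mathbf x_m)|\le\zeta .
$$

**Lemma 7.** *If $m$ is a repeat and $l$ follows it in its list, then $\rho_m$ and $\rho_l$ differ by a factor of at least $Q$.*

*Proof.* Use the notation for $m$. By (11),
$$
\|\mathbf g(\rho_{m'})\|\le F(\mathbf x_{m'})+32\zeta\le F(\mathbf x_m)+33\zeta .
$$
The radius $\rho_m$ lies strictly between $\rho_{m'}$ and $\rho_l$. So $\mathbf g(\rho_m)=(1-s)\mathbf g(\rho_{m'})+s\,\mathbf g(\rho_l)$, with the weight $s\in(0,1)$ given by Property 2. Taking norms and using (12) gives $33(1-s)\zeta\ge3s\tau/4$. Therefore
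$$
\frac{16Q}{\mu}=\frac{\tau}{44\zeta}\le\frac{1-s}{s}=\frac{|\rho_l-\rho_m|}{|\rho_m-\rho_{m'}|}\cdot\frac{w(\rho_{m'})}{w(\rho_l)} .
$$

We bound the last expression using (11) and Lemma 6(a). In the increasing list it is at most $\frac{\rho_l}{\mu\rho_m}\cdot16$, so $\rho_l/\rho_m\ge Q$. In the decreasing list it is at most $\frac{\rho_m}{\mu\rho_{m'}}\cdot\frac{16\rho_{m'}}{\rho_l}$, so $\rho_m/\rho_l\ge Q$. ∎

*Proof of Theorem 3.* Fix a list. Divide its cell of directions into $O((\tau/\zeta)^2)$ pieces of diameter at most $\zeta$. Divide the range $[0,2]$ of $F$ into $O(1/\zeta)$ intervals of length at most $\zeta$. Each pair of a piece and an interval contains at most one member that is not a repeat. So there are $O(Q^3\tau^{-4})$ such members.

By Lemmas 6(b) and 7, the list has at most $3+\log(\Phi/\mu^2)/\log Q$ repeats. Choosing $Q=2+(\log\Phi)^{1/4}$ and summing over the $O(\tau^{-2})$ lists proves the upper bound.

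For the lower bound, take the instance of Theorem 2 with $A=2$, and apply Property 3 with $\sigma=1/4$. Before scaling, the observations have norm at most $1/8$ and the errors at the iterates are at most 1. After scaling, all iterates are therefore visible. For $m<n$,
$$
F(\mathbf x_m)-\delta^*\ge\frac{1-2h}{4}=\frac7{32}>\tau .
$$
Distinct centres are at least $L$ apart, and every centre has norm at most $\sqrt2L^n$. So the spread is at most $L^n$, where $L=20000(16n)^3$. The largest $n$ with $L^n\le\Phi$ is $\Omega(\log\Phi/\log\log\Phi)$. ∎

## 5 Conclusions and Open Questions

Working in three dimensions does not improve the worst case of the greedy triangulation algorithm. Its ratio at counter value $T$ is exactly the value $1/\lambda_T$ given by the dimension-free Bădoiu–Clarkson recurrence. The uncounted insertions are also unavoidable, and they can make the coreset as large as the input. For calibrated cameras, visible iterates and a fixed small additive tolerance, the spread of the baselines determines the worst-case number of bad iterates up to a constant factor.

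Two questions are not settled here.

- The instances of Theorem 1 have very large spread. Does the ratio $1/\lambda_T$ remain tight for calibrated cameras whose spread is polynomial in $T$?
- Theorem 3 is tight in $\Phi$ for fixed $\tau$, but we have not optimised the factor $\tau^{-6}$. What is the correct joint dependence on $\Phi$ and $\tau$?
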